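\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[A short proof of simpliciality]{A short proof of the simpliciality of strongly convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multiobjective problem is simplicial when a simplex parametrizes its Pareto set and its Pareto front, with the faces parametrizing those of the subproblems. Hamada and Ichiki proved that every strongly convex $C^1$ problem is $C^0$ weakly simplicial, and that it is $C^0$ simplicial under a rank condition. We derive their theorem from one elementary inequality, which bounds the distance to a minimizer by the length of a gradient. No prior information on the Pareto set, not even boundedness, is needed, and the parametrization turns out to be Lipschitz. We also prove their theorem on generic linear perturbations by writing down the exceptional set, without jets, transversality or fold singularities.
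\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fix positive integers $m$ and $n$, and write $M=\{1,\dots,m\}$.

Let $f=(f_1,\dots,f_m):\R^n\to\R^m$ be a mapping whose components are all to be made small. Its \emph{Pareto set} $X^*(f)$ consists of the points $x$ for which no $y\in\R^n$ satisfies $f_i(y)\le f_i(x)$ for every $i\in M$ with at least one inequality strict. The image $f(X^*(f))$ is its \emph{Pareto front}. Each non-empty subset $I$ of $M$ determines a \emph{subproblem}, that of minimizing $f_I=(f_i)_{i\in I}$, and a face $\Delta_I$ of the standard simplex:
\begin{align*}
\Delta^{m-1}&=\{w\in[0,1]^m \mid w_1+\dots+w_m=1\},\\
\Delta_I&=\{w\in\Delta^{m-1}\mid w_i=0\text{ for }i\notin I\}.
\end{align*}

Between subsets of Euclidean spaces, a \emph{$C^0$ diffeomorphism} means a homeomorphism. For $r\ge1$, a \emph{$C^r$ diffeomorphism} from a manifold with corners onto a subset of $\R^\ell$ means a homeomorphism which is a $C^r$ immersion into $\R^\ell$. The next notions come from \cite{HHIKT}, and we use them in the form given in \cite{HI}.

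\begin{definition}
Let $0\le r\le\infty$. The problem of minimizing $f$ is \emph{$C^r$ weakly simplicial} if some $C^r$ mapping $\Phi:\Delta^{m-1}\to X^*(f)$ sends every face $\Delta_I$ onto $X^*(f_I)$. It is \emph{$C^r$ simplicial} if $\Phi$ can be chosen so that, for every face, both arrows in
\[
\Delta_I\xrightarrow{\ \Phi\ }X^*(f_I)\xrightarrow{\ f\ }f(X^*(f_I))
\]
are $C^r$ diffeomorphisms.
\end{definition}

We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm. Call $g:\R^n\to\R$ \emph{strongly convex with parameter $\alpha>0$} when
\begin{equation}\label{eq:sc}
g((1-t)x+ty)\le(1-t)g(x)+tg(y)-\frac{\alpha}{2}t(1-t)\norm{x-y}^2
\end{equation}
for $x,y\in\R^n$ and $0\le t\le1$. Call a mapping strongly convex when each of its components is.

For mappings of class at least $C^2$, Hamada, Hayano, Ichiki, Kabata and Teramoto obtained the following result from the implicit function theorem and a criterion for fold singularities.

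\begin{theorem}[{\cite[Theorem 1.1]{HHIKT}}]\label{thm:Cr}
Suppose that $f:\R^n\to\R^m$ is strongly convex and of class $C^r$, $2\le r\le\infty$, and that $\rank df_x=m-1$ at every $x\in X^*(f)$. Then the problem of minimizing $f$ is $C^{r-1}$ simplicial.
\end{theorem}

That method needs second derivatives. The case $r=1$ is the main theorem of Hamada and Ichiki.

\begin{theorem}[{\cite[Theorem 2]{HI}}]\label{thm:main}
Suppose that $f:\R^n\to\R^m$ is strongly convex and of class $C^1$. Then the problem of minimizing $f$ is $C^0$ weakly simplicial. If in addition $\rank df_x=m-1$ at every $x\in X^*(f)$, then it is $C^0$ simplicial.
\end{theorem}

Our first aim is a short, self-contained proof of Theorem~\ref{thm:main}. As in \cite{HHIKT,HI}, the parametrization sends $w$ to the minimizer $x^*(w)$ of $\sum_iw_if_i$. The proof rests on the inequality
\[
\norm{x-x^*(w)}\le\frac{2}{\alpha}\Bigl\|\sum_{i=1}^mw_i\nabla f_i(x)\Bigr\|,
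\]
in which we hold $x$ fixed and let $w$ vary. Taking $x=x^*(v)$ shows that $x^*$ is continuous at $v$. Taking $x\in X^*(f_I)$ and minimizing the right-hand side over $\Delta_I$ shows that $x\in x^*(\Delta_I)$. Each step looks at the gradients at a single point. For this reason the preliminary control of the whole Pareto set, on which the continuity proofs in \cite{HI,MHI,DMMS} depend, can be dropped.

Our second aim concerns the other main result of \cite{HI}. Let $\LL$ be the space of linear mappings $\R^n\to\R^m$. We identify $A\in\LL$ with its matrix, whose rows are $A_1,\dots,A_m\in\R^n$. For $s\in M$, put $\LL_s=\{A\in\LL\mid A_s=0\}$.

\begin{theorem}[{\cite[Theorem 4]{HI}}]\label{thm:generic}
Suppose that $f:\R^n\to\R^m$ is strongly convex and of class $C^r$, $2\le r\le\infty$, where $n\ge m$ and $n-2m+4>0$. Fix $s\in M$. Then, for all $\pi\in\LL_s$ outside a set of Lebesgue measure zero in $\LL_s$, the problem of minimizing $f+\pi$ is $C^{r-1}$ simplicial.
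\end{theorem}

Hamada and Ichiki establish a transversality theorem in a jet space and then apply Theorem~\ref{thm:Cr}. We use instead a formula which recovers $\pi$ from the matrix $d(f+\pi)_x$ without knowledge of $x$. We also give a short proof of Theorem~\ref{thm:Cr}, so that no result of \cite{HHIKT} or \cite{HI} is assumed anywhere.

Section~\ref{sec:remarks} contains a model example, a comparison with earlier proofs, and the sources of the ideas used. Section~\ref{sec:pre} supplies the one lemma needed for Theorem~\ref{thm:main}, which is proved in Section~\ref{sec:proof}. Sections~\ref{sec:pre2} and~\ref{sec:proof2} treat Theorem~\ref{thm:generic} in the same way. Theorem~\ref{thm:Cr} is proved in the appendix, Section~\ref{sec:app}.

\section{An example and remarks on Theorems \ref{thm:main} and \ref{thm:generic}}\label{sec:remarks}

The proof of Theorem~\ref{thm:main} imitates the following classical case (cf.\ \cite{Kuhn}).

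\begin{example}
Let $f_i(x)=\frac12\norm{x-a_i}^2$, where $a_1,\dots,a_m\in\R^n$. Then $x^*(w)=\sum_iw_ia_i$ and
\[
x-x^*(w)=\sum_{i=1}^mw_i\nabla f_i(x).
\]
Minimizing the length of this vector over $w\in\Delta^{m-1}$ finds the point nearest to $x$ in the convex hull of the $a_i$. If $x$ is outside the hull, a step towards that point decreases every $f_i$, so $x\notin X^*(f)$. For general $f$ the displayed identity becomes an inequality between norms, and that is enough.
\end{example}

\begin{remark}
The earlier arguments compare with ours as follows.
\begin{enumerate}
\item The proof of Theorem~\ref{thm:main} in \cite{HI} uses eleven lemmas, seven of them quoted. It identifies Pareto optima with weak Pareto optima, proves that these form a closed and bounded set, and uses the oscillation of $f$ on that set to obtain a H\"older estimate for $x^*$. None of these steps occurs below. Mizota, Hamada and Ichiki \cite{MHI} follow the same route to prove weak simpliciality without differentiability.
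\item De Bernardi, Miglierina, Molho and Somaglia \cite[Section 3]{DMMS} study the continuity of $x^*$ for strictly convex coercive functions on reflexive Banach spaces. They note that a standard compactness argument suffices in finite dimension. Such an argument needs a bound on the minimizers uniform in $w$, followed by the extraction of subsequences and the identification of their limits. The image of $x^*$ is determined separately, by quoting the scalarization theorem. Here continuity is a substitution in the inequality above, and the same inequality gives surjectivity. We do not recover the non-differentiable cases of \cite{MHI,DMMS}, which lie outside Theorem~\ref{thm:main}.
\item Roy, So and Ma \cite{RSM} prove that $x^*$ is Lipschitz by bounding its derivative. They assume twice differentiable functions with bounded Hessians, so their argument does not reach Theorem~\ref{thm:main}.
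\end{enumerate}
\end{remark}

\begin{remark}
The individual tools below are known; our contribution is the shorter route through them.
\begin{enumerate}
\item The mapping $x^*$ and the two injectivity arguments in Section~\ref{sec:proof} are taken from \cite{HHIKT}.
\item Lemma~\ref{lem:key} is a textbook error bound (cf.\ \cite[Section 2.1]{Nesterov}), which appears for weighted sums in \cite[Proposition 4]{RSM}. Estimates of this kind are a classical way to control the dependence of a solution on a parameter; see Dafermos \cite{Dafermos}.
\item The shortest convex combination of the gradients is the familiar source of common descent directions \cite{FS,Desideri}. It is also a standard way to prove Gordan's alternative.
\item Formula \eqref{eq:recover} is a global counterpart of the Jacobian computation in the proof of \cite[Proposition 2]{HI}, which likewise exploits the invertibility of the Hessian of $f_s$.
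\end{enumerate}
\end{remark}

\section{Preliminaries for the proof of Theorem \ref{thm:main}}\label{sec:pre}

\begin{lemma}\label{lem:key}
Let $g:\R^n\to\R$ be of class $C^1$ and strongly convex with parameter $\alpha$. Then $g$ has a minimizer $z$, and
\[
\norm{x-z}\le\frac{2}{\alpha}\norm{\nabla g(x)}\qquad\text{for all }x\in\R^n.
\]
In particular, $z$ is the only critical point and the only minimizer of $g$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:key}]
If $g(y)\le g(x)$, then \eqref{eq:sc} gives
\[
\frac{g(x+t(y-x))-g(x)}{t}\le-\frac{\alpha}{2}(1-t)\norm{x-y}^2\qquad(0<t\le1).
\]
Letting $t\to0$ yields $\frac{\alpha}{2}\norm{x-y}^2\le\ip{\nabla g(x)}{x-y}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:level}
g(y)\le g(x)\quad\Longrightarrow\quad\norm{x-y}\le\frac{2}{\alpha}\norm{\nabla g(x)}.
\end{equation}
Thus the closed set $\{y\mid g(y)\le g(0)\}$ is bounded, and $g$ has a minimizer $z$. Now put $y=z$ in \eqref{eq:level}.
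\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $f$ be strongly convex and of class $C^1$, and let $\alpha>0$ be a parameter common to $f_1,\dots,f_m$. For $w\in\Delta^{m-1}$, averaging \eqref{eq:sc} shows that $g_w=\sum_iw_if_i$ is strongly convex with parameter $\alpha$. By Lemma~\ref{lem:key}, it has a unique minimizer $x^*(w)$, and
\begin{equation}\label{eq:key}
\norm{x-x^*(w)}\le\frac{2}{\alpha}\Bigl\|\sum_{i=1}^mw_i\nabla f_i(x)\Bigr\|\qquad(x\in\R^n,\ w\in\Delta^{m-1}).
\end{equation}

\begin{proposition}\label{prop:main}
The mapping $x^*:\Delta^{m-1}\to\R^n$ has the following properties.
\begin{enumerate}
\item It is continuous.
\item For every non-empty $I\subset M$, we have $x^*(\Delta_I)=X^*(f_I)$, and $f$ is injective on this set.
\item If $\rank df_x=m-1$ at every $x\in X^*(f)$, then $x^*$ is injective.
\end{enumerate}
\end{proposition}

This gives Theorem~\ref{thm:main} with $\Phi=x^*$. Indeed, (1) and (2) give weak simpliciality and show that each $X^*(f_I)$ is compact. Under the rank condition, both arrows in $\Delta_I\to X^*(f_I)\to f(X^*(f_I))$ are continuous bijections between compact metric spaces, hence homeomorphisms.

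\begin{proof}[Proof of Proposition \ref{prop:main}]
(1) Fix $v\in\Delta^{m-1}$ and put $x=x^*(v)$ in \eqref{eq:key}. As $w\to v$, the right-hand side tends to $\frac{2}{\alpha}\norm{\nabla g_v(x^*(v))}=0$.

(2) Let $w\in\Delta_I$. If $f_i(y)\le f_i(x^*(w))$ for all $i\in I$, then $y$ also minimizes $g_w$, so $y=x^*(w)$. This shows both that $x^*(\Delta_I)\subset X^*(f_I)$ and that $f$ is injective on $x^*(\Delta_I)$.

Conversely, let $x\in X^*(f_I)$. Choose $w\in\Delta_I$ for which $p=\sum_iw_i\nabla f_i(x)$ is shortest. For $i\in I$, moving $w$ towards the $i$th vertex gives
\[
\norm{p+t(\nabla f_i(x)-p)}^2\ge\norm{p}^2\qquad(0\le t\le1),
\]
and differentiating at $t=0$ gives $\ip{\nabla f_i(x)}{p}\ge\norm{p}^2$. If $p\ne0$, then $f_i(x-tp)<f_i(x)$ for all $i\in I$ and all small $t>0$, contrary to $x\in X^*(f_I)$. Hence $p=0$, and $x=x^*(w)$ by \eqref{eq:key}.

(3) Suppose that $x^*(v)=x^*(w)=x$. Then $v$ and $w$ lie in the kernel of the transpose $u\mapsto\sum_iu_i\nabla f_i(x)$ of $df_x$. Since $x\in X^*(f)$ by (2), this kernel is a line. So $v$ and $w$ are proportional, and as both have coordinate sum $1$, they are equal.
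\end{proof}

\begin{remark}
The substitution in (1) gives more than continuity. Let $L$ be the maximum of $\norm{\nabla f_i(x)}$ over $i\in M$ and $x\in X^*(f)$, a set now known to be compact. Subtracting $\sum_iv_i\nabla f_i(x^*(v))=0$ inside the norm in \eqref{eq:key}, we get
\[
\norm{x^*(v)-x^*(w)}\le\frac{2L}{\alpha}\sum_{i=1}^m|v_i-w_i|.
\]
Thus the H\"older exponent $1/2$ of \cite[Lemma 12]{HI} improves to $1$. By an example in \cite[Section 4]{HI}, $x^*$ need not be differentiable.
\end{remark}

\section{Preliminaries for the proof of Theorem \ref{thm:generic}}\label{sec:pre2}

Adding a linear function to $g$ changes both sides of \eqref{eq:sc} by the same amount, so it preserves strong convexity. We need two more standard facts, whose proofs we include.

\begin{lemma}\label{lem:grad}
If $g:\R^n\to\R$ is strongly convex and of class $C^2$, then its Hessian is positive definite everywhere, and $\nabla g:\R^n\to\R^n$ is a bijection with a $C^1$ inverse.
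\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:grad}]
At a midpoint, \eqref{eq:sc} reads
\[
g(x+t\xi)+g(x-t\xi)-2g(x)\ge\alpha t^2\norm{\xi}^2.
\]
Dividing by $t^2$ and letting $t\to0$ proves the first assertion. For each $p\in\R^n$, the function $g-\ip{p}{\cdot}$ has exactly one critical point by Lemma~\ref{lem:key}. Hence $\nabla g$ is bijective, and its inverse is $C^1$ by the inverse function theorem.
\end{proof}

\begin{lemma}\label{lem:null}
If $0\le d<N$, the image of a $C^1$ mapping $\R^d\to\R^N$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:null}]
The mapping is Lipschitz on each closed unit cube. Cutting the cube into $k^d$ equal cubes, we cover its image by balls of total volume $O(k^{d-N})$, which tends to $0$ as $k\to\infty$. Countably many unit cubes cover $\R^d$.
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}\label{sec:proof2}

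By Lemma~\ref{lem:grad}, $h=(\nabla f_s)^{-1}$ exists and is of class $C^1$. Define a $C^1$ mapping
\[
\Psi:\LL\to\LL_s,\qquad\Psi(A)=A-df_{h(A_s)}.
\]
Its values lie in $\LL_s$ because $\nabla f_s(h(A_s))=A_s$. For $\pi\in\LL_s$ and $x\in\R^n$, the $s$th row of $d(f+\pi)_x=df_x+\pi$ is $\nabla f_s(x)$, which $h$ sends to $x$. Therefore
\begin{equation}\label{eq:recover}
\Psi\bigl(d(f+\pi)_x\bigr)=\pi.
\end{equation}
We take as the exceptional set
\[
\Sigma=\Psi(D),\qquad\text{where }D=\{A\in\LL\mid\rank A\le m-2\}.
\]

If $m=1$, then $\Sigma$ is empty. If $m\ge2$, a matrix in $D$ has $m-2$ rows of which the other two are linear combinations. Taking those rows and the $2(m-2)$ coefficients as parameters, we write $D$ as a finite union of polynomial images of $\R^d$, where $d=(m-2)(n+2)$. Since
\[
\dim\LL_s-d=(m-1)n-(m-2)(n+2)=n-2m+4>0,
\]
Lemma~\ref{lem:null} shows that $\Sigma$ has measure zero in $\LL_s$.

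Let $\pi\in\LL_s\setminus\Sigma$. By \eqref{eq:recover}, $\rank d(f+\pi)_x\ge m-1$ for every $x\in\R^n$. The mapping $f+\pi$ is strongly convex, so by Proposition~\ref{prop:main}~(2) each $x\in X^*(f+\pi)$ minimizes a convex combination of its components. At such a point the rows of $d(f+\pi)_x$ are dependent, and the rank is exactly $m-1$. Theorem~\ref{thm:Cr}, proved below, now applies to $f+\pi$.\qed

\begin{remark}
For $m\ge2$, the same parametrization shows that $\Sigma$ has Hausdorff dimension at most $(m-2)(n+2)$. When all $m$ components are perturbed, Ichiki \cite{Ichiki} obtains estimates of this type from a refined transversality theorem.
\end{remark}

\section{Appendix}\label{sec:app}

We prove Theorem~\ref{thm:Cr}. The implicit differentiation is that of \cite{HHIKT}. The fold criterion used there is replaced by \eqref{eq:pair}, which is the usual computation of the Hessian of the optimal value $w\mapsto\min g_w$. A nondegenerate weighted-sum chart of the Pareto front is also obtained, under further regularity assumptions, in \cite[Appendix B.4]{JSC}.

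\begin{proof}[Proof of Theorem \ref{thm:Cr}]
Section~\ref{sec:proof} provides the required homeomorphisms. It remains to show that $x^*$ and $f\circ x^*$ are $C^{r-1}$ immersions, since their restrictions to the faces are then immersions too.

Fix $w\in\Delta^{m-1}$ and put $x=x^*(w)$. The Hessian $H$ of $g_w$ at $x$ is positive definite by Lemma~\ref{lem:grad}. By the implicit function theorem, the equation $\sum_iv_i\nabla f_i(y)=0$ has a $C^{r-1}$ solution $y=y(v)$ for $v$ near $w$ in $\R^m$. By \eqref{eq:key}, this solution agrees with $x^*$ on the simplex. So $x^*$ is of class $C^{r-1}$.

Let $u\ne0$ be tangent to the simplex, that is, $\sum_iu_i=0$, and put $\xi=dx^*_w(u)$. Differentiating the equation gives
\[
H\xi=-\sum_{i=1}^mu_i\nabla f_i(x).
\]
By the rank condition, the right-hand side vanishes only if $u$ is a multiple of $w$. This is excluded by $u\neq0$ and $\sum_iu_i=0$. Hence $\xi\ne0$, and
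\begin{equation}\label{eq:pair}
\ip{u}{df_x(\xi)}=\Bigl\langle\sum_{i=1}^mu_i\nabla f_i(x),\,\xi\Bigr\rangle=-\ip{H\xi}{\xi}<0.
\end{equation}
Thus $d(f\circ x^*)_w(u)=df_x(\xi)\ne0$ as well.
\end{proof}

\end{document}
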